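# Provably Fair Simulations of Gaussian DAG Models: The Fair Onion Method and Its Uniqueness among Regular Local Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery algorithms are compared on simulated data, and simulators have repeatedly been found to contain exploitable artifacts. We measure all artifacts of the parameter distribution at once by a simulator's *advantage*: the expected log score by which the Bayes posterior of someone who knows the simulator beats the best penalized Gaussian likelihood.

For linear Gaussian models on $p$ variables with in-degree at most $d$, we give a simulator with one parameter $\nu>d$, the Fair Onion (FaO) method. Its advantage is at most $\nu p(d+2)/(2(n-d))$ for every sample size $n\ge\nu$ and every distribution of graphs. We then prove a converse for $5\le d\le p-3$. Suppose a simulator draws each mechanism from a smooth positive density given the covariance of the parents, and does not degenerate as the parents become collinear. Unless it is the FaO method up to units of measurement, its advantage is at least $c/\sqrt n$ for all large $n$.

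The FaO method differs from the DAG-adaptation of the Onion (DaO) method in one index. We show that the DaO method is not uniform. The FaO method with $\nu=p+1$ is the uniform distribution on correlation matrices conditioned, in a Kullback–Leibler limit, on the Markov property.

## 1. Introduction

Few datasets come with a known causal graph, so most evidence about causal discovery algorithms (CDAs) comes from simulation. A simulator takes a directed acyclic graph (DAG) and chooses parameters for it. These choices can reveal the graph. In common designs, sorting the variables by variance or by $R^2$ recovers much of the causal order (Reisach et al., 2021, 2023). Algorithms trained on simulated data (Lorch et al., 2022) can exploit such patterns even if nobody has noticed them.

Several simulators have been designed to remove the known patterns. Andrews and Kummerfeld (2024) asked for more: a benchmark that is fair to all algorithms. They proposed the DaO method, intending to sample uniformly from the correlation matrices that are Markov to a DAG. Their goal raises two questions that checking individual statistics cannot settle. Can a simulator be proved to resist every algorithm tailored to it? If so, how much freedom does its designer have?

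We answer both questions for linear Gaussian models. An *insider* knows the simulator and computes the exact posterior over graphs. An *outsider* sees the data only through a penalized maximum likelihood score, such as BIC. We give a simulator on which the insider's lead in log score is $O(1/n)$. Within a large class of vertex-by-vertex simulators, every design with a different law, apart from units, gives the insider a lead of order at least $1/\sqrt n$.

**Paper Organization.** The rest of this section lists our contributions, reviews related work, and motivates our measure of fairness. Section 2 gives definitions. Section 3 presents the FaO method and proves its uniformity, fairness, and uniqueness. Section 4 examines other simulation designs, and Section 5 discusses limitations.

### 1.1 Contributions

1. We present the FaO method. With $\nu=p+1$, it is the limit of the uniform distribution on correlation matrices conditioned on shrinking Kullback–Leibler neighborhoods of the DAG model (Theorem 3).
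2. We bound the insider's lead on FaO data for every $n\ge\nu$ and every distribution on DAGs of in-degree at most $d<\nu$ (Theorem 5).
3. We prove uniqueness among regular local simulators (Definition 1) when $5\le d\le p-3$ (Theorem 13). The main step classifies the smooth functionals of a covariance matrix that are additive over conditional independence (Theorem 12).
4. We show that the DaO method is not uniform (Proposition 14). We also show that, in the setting of Theorem 13, a fair simulator cannot draw weights without regard to the parents' correlations, and no single design is fair for all in-degrees (Corollaries 15 and 16).

### 1.2 Previous Work

Ormaniec et al. (2025) standardize each variable as it is generated. For forests, they prove that the resulting linear models cannot be identified beyond Markov equivalence from the population distribution. Herman et al. (2025) propose three design requirements and a simulator that meets them. They also observe sortability patterns in DaO data. To our knowledge, no earlier result bounds the gain of every algorithm at finite sample size on general DAGs. Reisach et al. (2026) study artifacts of the graph distribution, which are distinct from the parameter artifacts treated here.

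The closest uniqueness result is due to Geiger and Heckerman (2002). They show that independent mechanisms and equal treatment of complete DAGs characterize the normal–Wishart prior, which underlies the BGe score. We allow mechanisms to depend on the parents' distribution, and we also compare non-equivalent graphs. The answer changes: their prior is not fair in our sense (Corollary 15).

Several ingredients are known. The Onion method is due to Ghosh and Henderson (2003) and Lewandowski et al. (2009), and Córdoba et al. (2020) treat uniform sampling for chordal graphs. On DAGs without unshielded colliders, the FaO law is the hyper Wishart law of Dawid and Lauritzen (1993). In general it can be viewed as their *Jeffreys conditioning* (Dawid and Lauritzen, 2001) applied to a Wishart density; see also Roverato and Consonni (2004). Kass and Wasserman (1995) study priors for which BIC approximates the log Bayes factor with vanishing error. The score in Theorem 5 has the form of O'Hagan's (1995) fractional marginal likelihood.

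### 1.3 Why Measure Fairness against Penalized Likelihood?

First, a benchmark must let the data reveal the graph through its conditional independences. The maximized likelihood of a DAG, relative to that of a complete DAG, measures how well those independences fit. It ignores units and ties on equivalent graphs.

Second, the insider is the best possible algorithm for the benchmark. A bound on the insider therefore covers sorting heuristics, trained networks, and methods not yet invented.

Third, equal treatment of equivalent graphs is too weak a requirement. Equivalence classes of random DAGs are often small (Kugler et al., 2026), and an artifact can also help to distinguish non-equivalent graphs that both fit the sample. When weights have a positive density at zero, a given edge is within sampling error of zero with probability of order $n^{-1/2}$. We therefore ask that the insider's lead be negligible on that scale.

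## 2. Background

### 2.1 DAG Models

Let $V$ be a set of $p$ vertices, and let $\mathbb D_d$ be the set of DAGs on $V$ with in-degree at most $d$. For a DAG $\mathcal G$, write $|\mathcal G|$ for its number of edges and $k_v$ for the number of parents of $v$. An order is *consistent* if parents precede children. Let $M_{\mathcal G}$ be the set of positive definite $\Sigma$ for which $N(0,\Sigma)$ is Markov to $\mathcal G$.

For $W\subseteq V$, let $\Sigma_W$ be the principal submatrix and $K^W=(\Sigma_W)^{-1}$. We abbreviate $W\cup\{v\}$ as $Wv$. For $v\notin P$ and $k=|P|$, put
$$\beta=\Sigma_P^{-1}\Sigma_{P,v},\qquad y=\Sigma_P^{1/2}\beta,\qquad \omega=\Sigma_{vv}-|y|^2 .$$
These are the edge weights, the whitened weights, and the error variance. We call $(y,\omega)\in\mathbb R^k\times(0,\infty)$ the *mechanism* of $v$ given $P$. Padding with zeros and writing $q=e_v-\beta$,
$$\det\Sigma_{Pv}=\omega\det\Sigma_P,\qquad K^{Pv}=K^P+qq^\top/\omega. \tag{1}$$
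The mechanisms of the vertices given their parents are smooth global coordinates on $M_{\mathcal G}$.

The data matrix $\mathbf X$ has $n$ independent $N(0,\Sigma)$ rows, and $S=\mathbf X^\top\mathbf X/n$. Let $\hat\omega_v$ be the error variance of $v$ given its parents, computed from $S$. Up to a constant common to all graphs, the maximized log-likelihood is
$$\ell_{\mathcal G}=-\frac n2\sum_v\log\hat\omega_v .$$
*Standardizing* the data means dividing each column by its norm. This leaves every difference $\ell_{\mathcal G}-\ell_{\mathcal H}$ unchanged.

### 2.2 The Onion and DaO Methods

The law $\mathit{mPII}_k(\gamma)$ has density proportional to $(1-|w|^2)^{\gamma-1/2}$ on the unit ball of $\mathbb R^k$. If $z\sim N(0,I_k)$ and $\zeta\sim\chi^2_m$ are independent, then
$$\frac{z}{\sqrt{|z|^2+\zeta}}\sim \mathit{mPII}_k\Big(\frac{m-1}2\Big)\quad\text{is independent of}\quad |z|^2+\zeta\sim\chi^2_{k+m}. \tag{2}$$

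The Onion method builds a correlation matrix $R$ one vertex at a time. A vertex with $i$ predecessors receives the correlation vector $Lw$. Here $LL^\top$ is the correlation matrix of the predecessors, and $w\sim\mathit{mPII}_i(\frac{p-i}2)$ is drawn independently. The output is uniform on all correlation matrices (Lewandowski et al., 2009). By rotation invariance, the choice of the square root $L$ does not matter.

The DaO method follows a consistent order. A vertex with $i$ predecessors and parent set $P$ of size $k$ receives correlations $Lw$ with its parents, where $LL^\top=R_P$ and $w\sim\mathit{mPII}_k(\frac{p-i}2)$. The Markov property determines its other correlations.

### 2.3 Simulators and Their Advantage

**Definition 1.** A *simulator* $\mu$ assigns to each $\mathcal G\in\mathbb D_d$ a probability law $\mu_{\mathcal G}$ on $M_{\mathcal G}$. It is *local* if it follows a consistent order and draws the mechanism of each vertex $v$ with parent set $P$ from a density $\kappa_{v,P}(y,\omega\mid\Sigma_P)$. A local simulator is *regular* if:

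- **(R1)** each $\kappa_{v,P}$ is positive and $C^\infty$ jointly in its arguments;
- **(R2)** along any sequence of $\Sigma_P$ converging to a positive semidefinite matrix with positive diagonal, the laws $\kappa_{v,P}(\cdot\mid\Sigma_P)$ are tight on $\mathbb R^k\times(0,\infty)$.

A local simulator is *unit-free* if it draws $\Sigma_{vv}$ from a fixed density $\rho_v$ and, independently, draws the correlations of $v$ with $P$ from a law that depends on $\Sigma_P$ only through $R_P$.

Condition (R2) says that collinear parents do not force their child to become deterministic or its variance to explode. The densities may differ arbitrarily between pairs $(v,P)$. A local design that outputs correlation matrices is treated as unit-free by attaching independent random units.

Given a law $\pi$ on $\mathbb D_d$, draw $\mathcal G\sim\pi$, then $\Sigma\sim\mu_{\mathcal G}$, then $\mathbf X$. Let $m_{\mathcal G}$ be the density of $\mathbf X$ given $\mathcal G$. The insider and the outsider report, respectively,
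$$\Pi(\mathcal G\mid\mathbf X)\propto\pi(\mathcal G)\,m_{\mathcal G}(\mathbf X),\qquad Q(\mathcal G\mid\mathbf X)\propto\exp\{\tau\ell_{\mathcal G}-\mathrm{pen}(\mathcal G)\}.$$
The constant $\tau\ge0$ and the penalty $\mathrm{pen}:\mathbb D_d\to(-\infty,\infty]$ may depend on $\mu$, $\pi$, and $n$, but not on the data.

**Definition 2.** The *advantage* of $\mu$ is
$$\mathrm{Adv}_n(\mu)=\sup_\pi\ \inf_{\tau,\,\mathrm{pen}}\ \mathbb E\log\frac{\Pi(\mathcal G\mid\mathbf X)}{Q(\mathcal G\mid\mathbf X)} .$$
We call $\mu$ *fair* if $\mathrm{Adv}_n(\mu)=o(n^{-1/2})$. We write $\mathrm{Adv}^{\rm std}_n(\mu)$ when the insider sees only standardized data.

The expectation equals $\mathbb E\,\mathrm{KL}(\Pi\,\|\,Q)$. Standardizing leaves $Q$ unchanged and cannot help the insider, so $\mathrm{Adv}_n^{\rm std}\le\mathrm{Adv}_n$.

## 3. Methods

Sections 3.1 and 3.2 present the FaO method and its guarantees. Sections 3.3–3.5 prove uniqueness by turning fairness into functional equations and solving them.

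### 3.1 The Fair Onion Method

> **Algorithm 1: $\mathtt{FaO}(\mathcal G,\nu)$**
>
> **Input:** a DAG $\mathcal G\in\mathbb D_d$ and a real number $\nu>d$.
>
> For each $v$ in a consistent order, with parent set $P$ and $k=|P|$:
> 1. Draw $y\sim N(0,I_k)$ and $\omega\sim\chi^2_{\nu-k}$ independently.
> 2. Set $\beta=\Sigma_P^{-1/2}y$ and $\Sigma_{vv}=|y|^2+\omega$.
> 3. Set $\Sigma_{jv}=\Sigma_{vj}=\Sigma_{j,P}\,\beta$ for every earlier $j$.
>
> **Output:** $\Sigma$ and its correlation matrix $R$.

By (2), $\Sigma_{vv}\sim\chi^2_\nu$ is independent of $w=y/\sqrt{\Sigma_{vv}}\sim\mathit{mPII}_k(\frac{\nu-k-1}2)$. The correlations of $v$ with $P$ are $Lw$ for a square root $L$ of $R_P$. The FaO method is therefore local, regular, and unit-free.

For $\nu=p+1$, the matrix $R$ is produced by the DaO method with $\frac{p-i}2$ replaced by $\frac{p-k}2$. The number of parents takes the place of the number of predecessors.

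The Markov matrices usually form a null set, so conditioning on them requires a choice of neighborhoods. We use those of the likelihood ratio test. Let
$$\mathrm{dist}_{\mathcal G}(R)=\min_{\Sigma\in M_{\mathcal G}}\mathrm{KL}\big(N(0,R)\,\|\,N(0,\Sigma)\big).$$

**Theorem 3.** Let $\mathcal G$ be any DAG on $V$, and let $R$ be uniform on all correlation matrices. As $\epsilon\downarrow0$, the law of $R$ given $\mathrm{dist}_{\mathcal G}(R)\le\epsilon$ converges weakly to the law of the correlation matrix from $\mathtt{FaO}(\mathcal G,p+1)$.

**Proof.** Generate $R$ by the Onion method in a consistent order. At each vertex, let $L$ be the Cholesky factor with the parents listed first. By (2), we may write
$$w=\frac{(y,z)}{\sqrt{|y|^2+|z|^2+\zeta}}$$
with independent $y\sim N(0,I_k)$, $z\sim N(0,I_{i-k})$, and $\zeta\sim\chi^2_{p+1-i}$. Put $\omega=|z|^2+\zeta$ and $t=z/\sqrt\omega$. Then $y,\omega,t$ are independent and $\omega\sim\chi^2_{p+1-k}$.

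The residual variance of the vertex given all predecessors, divided by its residual variance given its parents, is $1-|t|^2$. The minimum defining $\mathrm{dist}_{\mathcal G}$ is attained by regressing each vertex on its parents, so
$$\mathrm{dist}_{\mathcal G}(R)=-\frac12\sum_v\log(1-|t_v|^2).$$
Conditioning therefore leaves the joint law of the pairs $(y_v,\omega_v)$ unchanged and sends every $t_v$ to zero. The matrix $R$ is a continuous function of these variables, and setting every $t_v=0$ gives the FaO method. ∎

### 3.2 The Fair Onion Method Is Fair

Fix $n\ge\nu>d$. We compare the law of FaO data with the reference density
$$\tilde m_{\mathcal G}(\mathbf X)=\prod_v C\,\frac{\Gamma(\frac{n-k_v}2)}{\Gamma(\frac{\nu-k_v}2)}\,\hat\omega_v^{-(n-\nu)/2}\,e^{-S_{vv}/2},\qquad C=\frac{2^{(n-\nu)/2}}{(2\pi n)^{n/2}}. \tag{3}$$
Under this reference, the posterior over graphs is exactly a penalized likelihood.

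**Lemma 4.** For every $\mathcal G\in\mathbb D_d$, the function $\tilde m_{\mathcal G}$ is a probability density, and the FaO method satisfies
$$\mathrm{KL}(m_{\mathcal G}\,\|\,\tilde m_{\mathcal G})\le\frac{\nu(|\mathcal G|+2p)}{2(n-d)} .$$

**Proof.** Take a vertex $v$ with parent set $P$ of size $k$. In orthonormal coordinates, write $\mathbf X_v/\sqrt n=(\hat y,e)$, where $\hat y\in\mathbb R^k$ is the component in the span of the parent columns. Then $\hat\omega_v=|e|^2$.

Polar coordinates show that the $v$th factor of (3) is a conditional probability density. Under it, $\hat y\sim N(0,I_k)$, $\hat\omega_v\sim\chi^2_{\nu-k}$, and $e/|e|$ is uniform on the sphere, all independently. Thus (3) is a probability density.

Apply the chain rule for KL divergence in a consistent order. By convexity, the term for $v$ can only increase if we condition on the earlier parameters as well as the earlier columns.

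The matrix $\mathbf X_P\Sigma_P^{-1/2}/\sqrt n$ has independent $N(0,1/n)$ entries. Write its polar decomposition as $OH^{1/2}$, and use the columns of $O$ as coordinates for $\hat y$. Under the FaO method,
$$\hat y=H^{1/2}y+\sqrt{\omega/n}\,z,\qquad \hat\omega_v=\xi\omega,$$
where $z\sim N(0,I_k)$ and $\xi\sim\chi^2_{n-k}/n$. The variables $y,\omega,z,\xi$ are mutually independent and independent of the conditioning variables. The direction $e/|e|$ is again uniform and independent, so it contributes nothing.

Condition on $\xi$ as well. The term for $v$ is then at most
$$\mathbb E\,\mathrm{KL}(\xi\chi^2_{\nu-k}\,\|\,\chi^2_{\nu-k})+\mathbb E\,\mathrm{KL}\big(N(0,H+\tfrac\omega nI)\,\|\,N(0,I)\big).$$
The first summand equals
$$\frac{\nu-k}2\,\mathbb E(\xi-1-\log\xi)=-\frac{k(\nu-k)}{2n}-\frac{\nu-k}2\,\mathbb E\log\xi .$$
Since $\mathbb E\operatorname{tr}H=k$ and $\det(H+\frac\omega nI)\ge\det H$, the second is at most
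$$\frac{k(\nu-k)}{2n}-\frac12\,\mathbb E\log\det H .$$

By Bartlett's decomposition, $\det H$ is distributed as a product of independent variables $\chi^2_{n-j}/n$ for $0\le j<k$. Hence $\mathbb E\log\det H\ge k\,\mathbb E\log\xi$, and the term for $v$ is at most $-\frac\nu2\,\mathbb E\log\xi$. The inequality $\Gamma'(x)/\Gamma(x)\ge\log x-1/x$ gives
$$-\mathbb E\log\xi\le\log\frac n{n-k}+\frac2{n-k}\le\frac{k+2}{n-d}.$$
Summing over $v$ proves the lemma. ∎

**Theorem 5 (Fairness).** Let $n\ge\nu>d$, let $\pi$ be any law on $\mathbb D_d$, and generate data by the FaO method. Put
$$Q(\mathcal G\mid\mathbf X)\propto\pi(\mathcal G)\,e^{(1-\nu/n)\ell_{\mathcal G}}\prod_v\frac{\Gamma(\frac{n-k_v}2)}{\Gamma(\frac{\nu-k_v}2)},\qquad \varepsilon=\frac{\nu(\mathbb E_\pi|\mathcal G|+2p)}{2(n-d)} .$$

**(a)** We have $\mathbb E\,\mathrm{KL}(\Pi\,\|\,Q)\le\varepsilon$. In particular,
$$\mathrm{Adv}_n^{\rm std}\le\mathrm{Adv}_n\le\frac{\nu p(d+2)}{2(n-d)} .$$

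**(b)** Fix a finite set of decisions and a loss in $[0,1]$ that depends on the graph and the decision. Let $\delta_Q$ minimize expected loss under $Q$. Then every algorithm $\delta$ satisfies
$$\sqrt{\mathrm{risk}(\delta_Q)}\le\sqrt{\mathrm{risk}(\delta)}+2\sqrt\varepsilon .$$

**Proof.** Consider the joint laws $\pi m$ and $\pi\tilde m$ of $(\mathcal G,\mathbf X)$. Their posteriors are $\Pi$ and $Q$. Lemma 4 gives $\mathrm{KL}(\pi m\,\|\,\pi\tilde m)\le\varepsilon$, and the chain rule gives (a).

For (b), KL divergence dominates squared Hellinger distance, so $\|\sqrt{\pi m}-\sqrt{\pi\tilde m}\|_2\le\sqrt\varepsilon$. By the triangle inequality, the square root of any algorithm's risk differs by at most $\sqrt\varepsilon$ between the two laws. The rule $\delta_Q$ is optimal under $\pi\tilde m$, which proves (b). ∎

For example, take 100 variables, 500 edges, $\nu=101$, $d=99$, and $n=4000$. Then $\varepsilon<9.1$ nats for the entire graph. A uniformly random order of the variables has entropy about 364 nats.

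### 3.3 What Fairness Requires

Let $\mu$ be any regular local simulator. Define
$$f_{v,P}(\Sigma_{Pv})=\log\big\{\omega^{1+k/2}\kappa_{v,P}(y,\omega\mid\Sigma_P)\big\},\qquad F_{\mathcal G}=\sum_vf_{v,\mathrm{pa}(v)} .$$
The next lemma identifies $F_{\mathcal G}-F_{\mathcal H}$ as the insider's extra evidence when both graphs fit the data.

**Lemma 6.** Let $\Sigma^*\in M_{\mathcal G}\cap M_{\mathcal H}$. As $n\to\infty$ and $S\to\Sigma^*$,
$$\log\frac{m_{\mathcal G}}{m_{\mathcal H}}=\ell_{\mathcal G}-\ell_{\mathcal H}-\frac{|\mathcal G|-|\mathcal H|}2\log\frac n{2\pi}+F_{\mathcal G}(\Sigma^*)-F_{\mathcal H}(\Sigma^*)+o(1).$$
If $\mu$ is unit-free, the same expansion holds for the density ratio of the standardized data.

**Proof.** In the coordinates $(\beta_v,\omega_v)$, the density of $\mu_{\mathcal G}$ is
$$e^{F_{\mathcal G}}\prod_v\omega_v^{-1-k_v/2}\det(\Sigma_{\mathrm{pa}(v)})^{1/2}. \tag{4}$$
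Up to a common constant, the log-likelihood is
$$-\frac n2\sum_v\Big[\log\omega_v+\frac{\hat\omega_v+(\beta_v-\hat\beta_v)^\top S_{\mathrm{pa}(v)}(\beta_v-\hat\beta_v)}{\omega_v}\Big].$$
Its maximizer converges to the coordinates of $\Sigma^*$. Outside any fixed neighborhood of that point, it is eventually below its maximum by at least $cn$. Since the prior is proper, that region is negligible and Laplace's method applies.

The negative Hessian at the maximum is block diagonal, with blocks $nS_{\mathrm{pa}(v)}/\hat\omega_v$ and $n/(2\hat\omega_v^2)$. The square root of its determinant is
$$2^{-p/2}\,n^{(|\mathcal G|+p)/2}\prod_v\hat\omega_v^{-1-k_v/2}\det(S_{\mathrm{pa}(v)})^{1/2}.$$
This product asymptotically cancels the product in (4), which gives the expansion.

Now let $\mu$ be unit-free, and integrate out the column norms. Up to a factor common to all graphs, the density of the standardized data is $m_{\mathcal G}$ computed with $\rho_v(s)=1/s$. This substitution does not change $F_{\mathcal G}-F_{\mathcal H}$.

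The prior is now improper, so we check the tail. Since $(\Sigma^{-1})_{vv}\ge1/\omega_v$, the $n$th root of the likelihood is at most a constant times $\prod_v\omega_v^{-1/2}e^{-c/\omega_v}$. For fixed $R$, the variances carry the measure $\prod_vd\omega_v/\omega_v$, so this bound has a finite integral that does not depend on $R$. The other $n-1$ factors of the likelihood make the tail negligible as before. ∎

We need only three kinds of comparison. Let $\mathcal C_W^{ij}$ be a complete DAG on $W$ whose last two vertices are $i,j$, with the edge between them deleted. Its Markov constraint is $K^W_{ij}=0$. Call a pair $\mathcal G,\mathcal H\in\mathbb D_d$ *elementary* if the vertices outside some $W$ are isolated in both graphs and, on $W$, one of the following holds:

1. both graphs are complete;
2. $\mathcal G$ is complete and $\mathcal H=\mathcal C_W^{ij}$;
3. $\mathcal G=\mathcal C_W^{i'j'}$ and $\mathcal H=\mathcal C_W^{ij}$, with $i,j,i',j'$ distinct.

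**Lemma 7.** Suppose $F_{\mathcal G}-F_{\mathcal H}$ is not constant on $M_{\mathcal G}\cap M_{\mathcal H}$ for some elementary pair. Then $\mathrm{Adv}_n(\mu)\ge c/\sqrt n$ for some $c>0$ and all large $n$. If $\mu$ is unit-free, the same holds for $\mathrm{Adv}^{\rm std}_n(\mu)$.

**Proof.** Choose $\Sigma^1,\Sigma^2$ in the intersection at which the difference equals $\lambda+6\epsilon$ and $\lambda$, respectively, with $\epsilon>0$. Put all prior mass on $\mathcal G$ and $\mathcal H$, with odds $(n/2\pi)^{(|\mathcal G|-|\mathcal H|)/2}$. For large $n$, the graph $\mathcal G$ has mass at least $1/2$.

Write $\Delta=\ell_{\mathcal G}-\ell_{\mathcal H}$. For small neighborhoods $N_1,N_2$ of $\Sigma^1,\Sigma^2$, define
$$\mathcal E_1=\{S\in N_1,\ 0\le\Delta\le\epsilon\},\qquad \mathcal E_2=\{S\in N_2,\ \epsilon\le\Delta\le2\epsilon\}.$$
In case 1, $\Delta=0$ identically and we omit the conditions on $\Delta$.

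By Lemma 6, for large $n$ the insider's log odds are bounded on both events. They are at least $\lambda+5\epsilon$ on $\mathcal E_1$ and at most $\lambda+3\epsilon$ on $\mathcal E_2$.

The outsider gains nothing by giving mass to other graphs, and its log odds are a nondecreasing function of $\Delta$. They are therefore at most $\lambda+4\epsilon$ throughout $\mathcal E_1$, or at least $\lambda+4\epsilon$ throughout $\mathcal E_2$. On that event, $\mathrm{KL}(\Pi\,\|\,Q)$ is bounded below by a positive constant independent of $n$ and $Q$.

It remains to show that both events have probability at least $c'/\sqrt n$ under $\mathcal G$. In case 1 their probabilities are bounded below by a constant. Otherwise, let $r_{ij}$ be the partial correlation given the rest of $W$, and let $\hat r_{ij}$ be its sample version. Then
$$\Delta=-\frac n2\log(1-\hat r_{ij}^2)+\frac n2\log(1-\hat r_{i'j'}^2),$$
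where the second term is absent in case 2.

Fix $t\in\{1,2\}$ and a compact neighborhood of $\Sigma^t$ in the interior of $N_t$. The law $\mu_{\mathcal G}$ has a positive continuous density on $M_{\mathcal G}$, and $r_{ij}$ is smooth and vanishes at $\Sigma^t$. Hence the part of this neighborhood where $|r_{ij}|\le n^{-1/2}$ has probability at least $c''/\sqrt n$.

Take any sequence of matrices in these parts. In case 3 they also satisfy $r_{i'j'}=0$. Along a subsequence, the central limit theorem and the delta method give a normal limit for $\sqrt n\,\hat r_{ij}$, jointly with $\sqrt n\,\hat r_{i'j'}$ in case 3. The limit is nondegenerate, because distinct partial correlations given the rest of $W$ have linearly independent differentials. Also $S-\Sigma\to0$ in probability. The conditional probability of $\mathcal E_t$ is thus bounded below uniformly for large $n$, as required. ∎

For a family of functions $h_W$ of $\Sigma_W$, write
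$$h_W^{ij}=h_{W\setminus\{i\}}+h_{W\setminus\{j\}}-h_{W\setminus\{i,j\}} .$$
Call a family of smooth functions $(h_W)_{|W|\le d+1}$ with $h_\varnothing=0$ *additive* if:

- **(A)** $h_W=h_W^{ij}$ whenever $|W|\le d+1$ and $K^W_{ij}=0$;
- **(B)** $h_W^{ij}=h_W^{i'j'}$ whenever $|W|\le d+2$, the four indices are distinct, and $K^W_{ij}=K^W_{i'j'}=0$.

**Lemma 8.** If $F_{\mathcal G}-F_{\mathcal H}$ is constant on $M_{\mathcal G}\cap M_{\mathcal H}$ for every elementary pair, then there is an additive family with $f_{v,P}=h_{Pv}-h_P+\text{constant}$.

**Proof.** Subtract from each $f_{v,P}$ its value at the identity matrix. The identity belongs to every model, so all the constant differences become zero. Define $h_W$ as the sum of these normalized functions over a complete DAG on $W$. By case 1, the order does not matter, and putting $v$ last gives the formula for $f_{v,P}$. The corresponding sum over $\mathcal C_W^{ij}$ is $h_W^{ij}$. Cases 2 and 3 now give (A) and (B). ∎

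### 3.4 Functionals That Are Additive over Conditional Independence

Throughout this subsection, $5\le d\le p-3$ and $(h_W)$ is additive. Induction using (A) gives
$$h_{Wv}=h_W+h_{\{v\}}\quad\text{when $v$ is uncorrelated with $W$.} \tag{5}$$

Regard $\Sigma$ as the covariance of Gaussian variables $(X_v)$. For $a\ne o$, a *shear* replaces $X_a$ by $X_a+tX_o$. Let $D_{ao}$ denote the derivative along this shear at $t=0$. It annihilates functions of $\Sigma_W$ when $a\notin W$. Direct calculation gives
$$D_{ao}K^W_{ij}=-1_{i=o}K^W_{aj}-1_{j=o}K^W_{ia}\qquad(a,o\in W), \tag{6}$$
$$D_{ca}D_{ao}=D_{ao}D_{ca}-D_{co}\qquad(a,c,o\text{ distinct}). \tag{7}$$
Call $(a,b,o,o')$ *admissible* if $a\ne b$ and $o,o'\notin\{a,b\}$. We allow $o=o'$. For admissible indices, $D_{ao}$ and $D_{bo'}$ commute.

We first show that a mixed derivative of $h_W$ depends on the remaining variables only through one entry of the precision matrix.

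**Lemma 9.** Let $(a,b,o,o')$ be admissible and $B=\{a,b,o,o'\}$. There is a smooth function $\Psi^{oo'}_{ab}(\Sigma_B,t)$, defined for all real $t$ and vanishing at $t=0$, such that
$$D_{ao}D_{bo'}h_W=\Psi_{ab}^{oo'}(\Sigma_B,K^W_{ab})\qquad\text{whenever }B\subsetneq W,\ |W|\le d+1 .$$

**Proof.** Write $g_W=D_{ao}D_{bo'}h_W$. Take $T\supseteq B$ with $|T|\le d$, and distinct $c,c'\notin T$. Parametrize
$$X_c=s(u^\top X_T+Z),\qquad X_{c'}=s'(u'^\top X_T+Z'),$$
where $s,s'>0$ and $Z,Z'$ are standard normal variables, independent of $X_T$, with correlation $\varrho$. The precision matrix $K=K^{Tcc'}$ has entries
$$K_{ac'}=\frac{\varrho u_a-u'_a}{s'(1-\varrho^2)},\qquad K_{bc}=\frac{\varrho u'_b-u_b}{s(1-\varrho^2)},$$
$$K_{ab}=K^T_{ab}+\frac{u_au_b+u'_au'_b-\varrho(u_au'_b+u'_au_b)}{1-\varrho^2}. \tag{8}$$

*Step 1: removing one variable.* Suppose $u_au_b=u'_au'_b\ne0$ and $|u'_a|<|u_a|$. Taking $\varrho=u'_a/u_a$ gives $K_{ac'}=K_{bc}=0$. By (6), both shears preserve these zeros. We may therefore apply $D_{ao}D_{bo'}$ to the identity $h^{ac'}_{Tcc'}=h^{bc}_{Tcc'}$ from (B). Every term that omits $a$ or $b$ vanishes, leaving $g_{Tc}=g_{Tc'}$.

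By symmetry, this also holds when $|u'_a|>|u_a|$. Hence $g_{Tc}$ depends on $(s,u)$ only through $u_au_b$, and the resulting function is the same for every label $c$. Continuity covers $u_au_b=0$. Since $K_{ab}^{Tc}=K^T_{ab}+u_au_b$, we obtain
$$g_{Tc}=\Psi_T(\Sigma_T,K^{Tc}_{ab}).$$
Taking $u_b=1$ shows that $\Psi_T$ is smooth and defined for every real second argument.

*Step 2: removing the others.* Let $|T|\le d-1$. Step 1 gives
$$g_{Tcc'}=\Psi_{Tc}(\Sigma_{Tc},K_{ab})=\Psi_{Tc'}(\Sigma_{Tc'},K_{ab}).$$
Suppose $u_b\neq0$, and take $u'=Me_a$ with $M>|u_a|$. At $\varrho=\pm1$, the numerator in (8) equals $(u_a\mp M)u_b$, and these two values have opposite signs. As $\varrho$ varies, $K_{ab}$ therefore takes every real value, while $\Sigma_{Tc}$ and $\Sigma_{Tc'}$ stay fixed. Thus $\Psi_{Tc}(\Sigma_{Tc},\cdot)=\Psi_{Tc'}(\Sigma_{Tc'},\cdot)$.

One large $M$ serves any two choices of $(s,u)$. So $\Psi_{Tc}$ does not depend on $(s,u)$, with continuity covering $u_b=0$. Setting $u=0$ and $\varrho=0$, with $u'$ arbitrary, and using (5), we find $\Psi_{Tc}=\Psi_T$. By induction every $\Psi_T$ equals $\Psi_B$, which we take as $\Psi^{oo'}_{ab}$.

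Finally, both shears preserve $K^W_{ab}$. Where it vanishes, (A) expresses $h_W$ through terms that omit $a$ or $b$, so $g_W=0$. Hence $\Psi_B(\Sigma_B,0)=0$. ∎

**Lemma 10.** We have $\Psi_{ab}^{oo'}(\Sigma_B,t)=t\,A^{oo'}_{ab}(\Sigma_B)$ for smooth functions with $A_{ab}^{oo'}=A_{ba}^{o'o}$. If $a,b,c$ are distinct and $o,o'\notin\{a,b,c\}$, then
$$A^{oo'}_{ab}=A^{oo'}_{cb}-D_{ao}A^{ao'}_{cb}. \tag{9}$$

**Proof.** Let $W$ consist of $a,b,c,o,o'$ and one further vertex $j$, so $|W|\le6\le d+1$. Apply (7) to $D_{bo'}h_W$. With $t=K^W_{ab}$ and $t'=K^W_{cb}$, Lemma 9 and (6) give
$$-t'\,\partial_t\Psi^{oo'}_{ab}(t)=(D_{ao}\Psi^{ao'}_{cb})(t')-\Psi^{oo'}_{cb}(t').$$
The suppressed covariance arguments involve only $W\setminus\{j\}$.

Hold that covariance fixed, and let $X_j=u_aX_a+X_b+u_cX_c+Z$ with $Z$ an independent standard normal variable. By (1), varying $(u_a,u_c)$ makes $(t,t')$ range over $\mathbb R^2$. The right side of the last display does not involve $t$, so $\Psi^{oo'}_{ab}$ is affine in $t$. It vanishes at zero, so it is linear. This holds for all admissible indices, and substituting back gives (9). The symmetry follows because $D_{ao}$ and $D_{bo'}$ commute. ∎

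**Lemma 11.** Let $|U|\ge4$, and let $g$ be a smooth function of $\Sigma_U$ with $D_{ao}D_{bo'}g=0$ for all admissible indices in $U$. Suppose that, whenever a vertex $v$ is uncorrelated with the others, $g$ splits as a function of $\Sigma_{U\setminus\{v\}}$ plus a function of $\Sigma_{vv}$. Then
$$g=\alpha\log\det\Sigma_U+\sum_v\eta_v(\Sigma_{vv})$$
for a constant $\alpha$ and smooth functions $\eta_v$.

**Proof.** Write $K=K^U$. Fix $a\ne o$ and put $N=U\setminus\{a,o\}$. The function $D_{ao}g$ is invariant under adding multiples of $X_o$ to the variables in $N$. It is also invariant under determinant-one linear maps of $X_N$, since shears generate these maps.

Using these operations, make the variables in $N$ uncorrelated with each other and with $X_o$. We can arrange that only the first has a possibly nonzero covariance with $X_a$, that this covariance is nonnegative, and that all but the last have unit variance. That covariance is determined by $\Sigma_{\{a,o\}}$ and $K_{aa}$, which the operations preserve. The variance of the last variable does not affect $D_{ao}g$, because $g$ splits. Hence
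$$D_{ao}g=\theta_{ao}(\Sigma_{\{a,o\}},K_{aa}).$$
The function $\theta_{ao}$ is continuous on its domain $K_{aa}\ge K_{aa}^{\{a,o\}}$ and smooth where the inequality is strict.

Let $\partial\theta_{ao}$ be its derivative in the last argument. For distinct $a,c,o$, equations (6) and (7) give
$$\theta_{co}=D_{ao}\theta_{ca}+2K_{ac}\,\partial\theta_{ao}, \tag{10}$$
where $D_{ao}$ leaves the argument $K_{cc}$ fixed.

Take $X_c$ uncorrelated with $X_a$ and $X_o$. Let a fourth variable be $u_aX_a+u_cX_c+Z$, with $u_au_c\ne0$ and $Z$ an independent standard normal variable. Let any other variables be uncorrelated with everything. Reversing the sign of $u_c$ reverses $K_{ac}=u_au_c$ and changes nothing else in (10). So $\partial\theta_{ao}=0$ at $K_{aa}=K_{aa}^{\{a,o\}}+u_a^2$. Since $u_a\neq0$ is arbitrary, $\theta_{ao}$ depends only on $\Sigma_{\{a,o\}}$.

Now (10) reads
$$\theta_{co}=\Sigma_{co}\frac{\partial\theta_{ca}}{\partial\Sigma_{ca}}+2\Sigma_{ao}\frac{\partial\theta_{ca}}{\partial\Sigma_{aa}} .$$
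Take $X_a$ of unit variance and uncorrelated with $X_c$ and $X_o$. This shows that $\theta_{co}$ is $\Sigma_{co}$ times a smooth function of $\Sigma_{cc}$. Substituting back shows that this function is the same for all $o$. Call it $2\eta_c'$.

Every $D_{co}$ then annihilates $g-\sum_v\eta_v(\Sigma_{vv})$. This difference is therefore a function of $\det\Sigma_U$ alone. It splits on diagonal matrices, so it equals $\alpha\log\det\Sigma_U$ plus a constant, which we absorb into one $\eta_v$. ∎

**Theorem 12.** Let $5\le d\le p-3$, let $(h_W)$ be additive, and let $|U|=d+1$. There are a constant $\alpha$, smooth functions $\eta_v(\Sigma_{vv})$, and smooth functions $\phi_{ij}(\Sigma_{\{i,j\}})$ with $\phi_{ij}=\phi_{ji}$ and $\phi_{ii}=0$, such that for every $W\subseteq U$,
$$h_W=\alpha\log\det\Sigma_W+\frac12\sum_{i,j\in W}K^W_{ij}\phi_{ij}+\sum_{v\in W}\eta_v+\text{constant}.$$

**Proof.** Choose distinct $c,c'\notin U$. For $i,j\in U$, including $i=j$, define
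$$\phi_{ij}=\tfrac12\big(A^{ij}_{cc'}+A^{ij}_{c'c}\big),$$
evaluated with $X_c,X_{c'}$ of unit variance and uncorrelated with each other and with $U$. Then $\phi_{ij}=\phi_{ji}$, and $\phi_{ij}$ depends only on $\Sigma_{\{i,j\}}$.

Take admissible indices in $U$. Use (9) to replace the subscript $a$ by $c$, and then, by symmetry, to replace the subscript $b$ by $c'$. Repeat with $c,c'$ exchanged and average. The result is
$$A^{oo'}_{ab}=\phi_{oo'}-D_{ao}\phi_{ao'}-D_{bo'}\phi_{ob}+D_{ao}D_{bo'}\phi_{ab}. \tag{11}$$

Put $K=K^U$ and $J=\frac12\sum_{i,j\in U}K_{ij}\phi_{ij}$. By (6),
$$D_{bo'}J=-\sum_jK_{bj}\phi_{o'j}+\sum_{j\ne b}K_{bj}D_{bo'}\phi_{bj}+\tfrac12K_{bb}D_{bo'}\phi_{bb}.$$
When we apply $D_{ao}$, only the entry $K_{bo}$ and the functions with $j=a$ vary. We obtain $K_{ab}$ times the right side of (11). By Lemmas 9 and 10, $D_{ao}D_{bo'}(h_U-J)=0$.

Both $h_U$ and $J$ split over an uncorrelated vertex. Lemma 11 therefore gives the formula for $W=U$, except that $\phi_{ii}$ may be nonzero. To remove the diagonal, replace $\phi_{ij}$ by
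$$\phi_{ij}-\frac12\Big(\frac{\phi_{ii}}{\Sigma_{ii}}+\frac{\phi_{jj}}{\Sigma_{jj}}\Big)\Sigma_{ij}.$$
Since $\sum_jK_{ij}\Sigma_{ij}=1$, this changes $J$ by a sum of functions of single variances, which we absorb into the $\eta_v$. For $W\subsetneq U$, evaluate at $\Sigma_W\oplus I$ and use (5). ∎

### 3.5 Uniqueness

A simulator is *FaO up to units* if there are $\nu>d$ and densities $\rho_v$ with the following properties under every $\mu_{\mathcal G}$. The correlation matrix has the law given by $\mathtt{FaO}(\mathcal G,\nu)$. The variances $\Sigma_{vv}\sim\rho_v$ are mutually independent and independent of the correlation matrix.

It remains to eliminate the functions $\phi_{ij}$. We use the fact that each $\kappa_{v,P}$ must stay a probability density as the parents become collinear.

**Theorem 13 (Uniqueness).** Let $5\le d\le p-3$, and let $\mu$ be a regular local simulator on $\mathbb D_d$ that is not FaO up to units. Then there is $c>0$ such that $\mathrm{Adv}_n(\mu)\ge c/\sqrt n$ for all large $n$. If $\mu$ is unit-free, the same bound holds for $\mathrm{Adv}^{\rm std}_n(\mu)$.

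**Proof.** By Lemma 7, it suffices to assume the hypothesis of Lemma 8 and show that $\mu$ is FaO up to units. Fix $U$ with $|U|=d+1$. By Lemma 8, Theorem 12, and (1), whenever $Pv\subseteq U$,
$$\kappa_{v,P}=C_{v,P}\,\omega^{\alpha-1-k/2}\exp\Big\{\frac{q^\top\Phi q}{2\omega}+\eta_v(|y|^2+\omega)\Big\}. \tag{12}$$
Here $\Phi=(\phi_{ij})$, and the constant $C_{v,P}$ does not depend on $\Sigma_P$.

*Step 1: collinear parents.* Let $P=\{1,2,3\}$ be any three vertices of $U$, and let $v$ be a fourth. Let $\Sigma^0$ be the Gram matrix of three planar vectors $s_i(\cos\vartheta_i,\sin\vartheta_i)$, with $s_i>0$ and no two vectors parallel. Let $z$ be a unit null vector of $\Sigma^0$. All its $2\times2$ principal blocks are positive definite, so $\Theta=z^\top\Phi(\Sigma^0)z$ is defined. We claim that $\Theta=0$.

Set $\Sigma_P=\Sigma^0+\delta^2zz^\top$ and let $\delta\downarrow0$. Keep $(y,\omega)$ in a compact subset of $\mathbb R^3\times(0,\infty)$. All $2\times2$ principal blocks of $\Sigma_{Pv}$ then stay in a compact set of positive definite matrices, so $\Phi$ is bounded. Also $\beta=(z^\top y/\delta)z+O(1)$. Uniformly on the compact set,
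$$\log\kappa_{v,P}=(\Theta+o(1))\frac{(z^\top y)^2}{2\omega\delta^2}+O\Big(1+\frac{|z^\top y|}\delta\Big).$$
If $\Theta>0$, the integral of $\kappa_{v,P}$ tends to infinity, which is impossible. If $\Theta<0$, the density is uniformly bounded on the compact set and tends to zero almost everywhere. The mass of every compact set then tends to zero, contradicting (R2). This proves the claim.

*Step 2: $\Phi$ vanishes.* The null vector is proportional to $(\sin(\vartheta_2-\vartheta_3)/s_1,\ \sin(\vartheta_3-\vartheta_1)/s_2,\ \sin(\vartheta_1-\vartheta_2)/s_3)$. Fix the lengths $s_i$. Let $\psi_{ij}(x)$ be the value of $\phi_{ij}$ at correlation $\cos x$, divided by $s_is_j\sin x$. This function is odd and $2\pi$-periodic.

Dividing $\Theta=0$ by the product of the three sines gives
$$\psi_{12}(x)+\psi_{23}(x')=\psi_{31}(x+x')\qquad(x,\ x',\ x+x'\notin\pi\mathbb Z), \tag{13}$$
together with its cyclic permutations. Differentiating in $x$ and in $x'$ shows that all three functions have the same constant derivative $m$. On $(0,\pi)$, write $\psi_{ij}(x)=mx+c_{ij}$.

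Small positive $x,x'$ give $c_{12}+c_{23}=c_{31}$ and its cyclic permutations, so every $c_{ij}$ is zero. At $x=x'=2\pi/3$, oddness and periodicity turn (13) into $4\pi m/3=-2\pi m/3$. Thus $m=0$. The vertices and lengths were arbitrary, so $\Phi=0$.

*Step 3: identifying the law.* In (12), change variables to $s=|y|^2+\omega$ and $w=y/\sqrt s$. Since $dy\,d\omega=s^{k/2}dw\,ds$, the density of $(w,s)$ is proportional to
$$(1-|w|^2)^{\alpha-1-k/2}\;s^{\alpha-1}e^{\eta_v(s)} .$$
With $\nu=2\alpha$, we have $w\sim\mathit{mPII}_k(\frac{\nu-k-1}2)$. The variance $s=\Sigma_{vv}$ is independent of $w$, and its law depends on neither $P$ nor $\Sigma_P$. Integrability at $k=d$ forces $\nu>d$.

The law of $s$ is $\kappa_{v,\varnothing}$, so it does not depend on $U$. Any one-parent density within $U$ determines $\nu$. Sets $U$ that differ in one vertex therefore have the same $\nu$, and hence all such sets do. Thus $\mu$ is FaO up to units. ∎

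**Remark.** Standardized data do not depend on the units. For unit-free regular local simulators with $5\le d\le p-3$, Theorems 5 and 13 therefore give an exact dichotomy. The standardized advantage is $O(1/n)$ if the correlation law is FaO, and is at least of order $n^{-1/2}$ otherwise.

## 4. Evaluation of Other Simulation Designs

The DaO method is not local, because it uses the position of a vertex in the order. We examine it directly.

**Proposition 14.** Let $p\ge3$. Under the DaO method on the chain $1\to2\to\dots\to p$,
$$\Pr\big(|R_{p-1,p}|>|R_{12}|\big)>1-\frac1{\sqrt{p+1}} .$$
The chain and its reversal therefore receive different laws, although they have the same Markov matrices.

**Proof.** The adjacent correlations are independent, with $R_{i,i+1}^2\sim\mathit{beta}(\frac12,\frac{p-i+1}2)$. Thus $|R_{p-1,p}|$ is uniform on $(0,1)$ and $\mathbb ER_{12}^2=1/(p+1)$. The probability equals $1-\mathbb E|R_{12}|$, and the strict form of Jensen's inequality gives the bound. In particular, it exceeds $1/2$. For the reversed chain it is below $1/2$. ∎

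So the uniformity theorem of Andrews and Kummerfeld (2024) fails under every notion of uniformity that depends only on the set of Markov matrices. Its proof applies the Jacobian of an $i$-dimensional map to a vector with only $k$ free coordinates.

**Corollary 15.** Let $5\le d\le p-3$, and let $\mu$ be a regular local simulator. Suppose that, for some vertex and two-element parent set $P$, the probability that the two weights have opposite signs does not depend on $\Sigma_P$. Then $\mu$ is not fair.

**Proof.** If $\mu$ is FaO up to units, then $\beta$ is a positive multiple of an $N(0,\Sigma_P^{-1})$ vector. When the parents have correlation $r$, opposite signs have probability $\frac12+\frac1\pi\arcsin r$, which is not constant. Apply Theorem 13. ∎

This covers every regular simulator with independently drawn weights and error variances, including the BGe prior. It also covers internal standardization with independent Gaussian weights, viewed as a unit-free simulator.

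**Corollary 16.** Suppose densities $\kappa_{v,P}$ satisfying (R1) and (R2) are given for all finite parent sets in an infinite vertex set. Then for some finite $V$ and some $d$, the resulting simulator on $\mathbb D_d$ is not fair.

**Proof.** Otherwise, apply Theorem 13 for each $d\ge5$ to a set of $d+3$ vertices containing two fixed vertices $a,v$. The density $\kappa_{v,\{a\}}$ determines a single finite $\nu$, which would have to exceed every $d$. ∎

## 5. Discussion

A fair benchmark for linear Gaussian DAGs exists, and implementing it takes a one-line change to the DaO method. Among regular local simulators with $5\le d\le p-3$, the only remaining choices are $\nu$ and the units. The choice $\nu=p+1$ needs no tuning and gives the uniform law of Theorem 3. When in-degrees are bounded, a smaller $\nu>d$ gives stronger edges and remains fair.

### 5.1 Insights into Previous Simulations

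Andrews and Kummerfeld (2024) found weak $R^2$-sortability in DaO data and, relying on uniformity, suggested that DAG structure might cause it. The DaO method has a trend of its own. The expected fraction of variance explained by $k$ parents is $k/(k+p-i+1)$, which increases with the position $i$. Under the FaO method this fraction is $k/\nu$ at every position.

Herman et al. (2025) argue that the relative sizes and signs of a vertex's weights should not depend on the correlations between its parents. Corollary 15 shows that, in the setting of Theorem 13, this requirement conflicts with fairness.

### 5.2 Limitations

Our results concern Gaussian errors, observational data, and acyclic graphs without latent variables. Fairness does not imply realism, and it does not remove artifacts of the graph distribution, which the outsider's penalty is allowed to use. A sorting statistic can still be informative on FaO data. Theorem 5 only limits what it can add to the likelihood scores, and part (b) is useful only when $n$ is large compared with $\nu(\mathbb E_\pi|\mathcal G|+p)$.

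The uniqueness theorem needs locality, regularity, and $5\le d\le p-3$. It does not cover weights with bounded support or densities that depend on the whole graph. Its statement about standardized data covers only unit-free simulators. Its constant $c$ depends on the simulator, and the lower bound uses a distribution on two graphs that may depend on $n$. We report no experiments.

### 5.3 Future Directions

1. Determine the smallest $d$ for which uniqueness holds.
2. Weaken (R1) and (R2).
3. Bound the advantage of other simulators from below on Erdős–Rényi graphs.
4. Find fair simulators for ancestral graphs and time series.
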